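# Graphic Matroid Parity in $\tilde O(\sqrt n\,m)$ Expected Time

Claude

*Autonomous unpublished manuscript*

An algorithm is presented for the unweighted matroid parity problem on graphic and cographic matroids. For a matroid of rank $r$ given by a graph with $m$ edges, the expected time is $\tilde O(\sqrt r\,m)$. The algorithm is randomized and its answer is always correct. On a graphic matroid with $n$ vertices the bound is $\tilde O(\sqrt n\,m)$, within logarithmic factors of the Micali–Vazirani bound for graph matching. For sparse graphs this improves the previous bound from $\tilde O(n^2)$ to $\tilde O(n^{3/2})$. As consequences, the maximum genus of a connected graph is found in expected time $\tilde O(m^{3/2})$, and a minimum feedback vertex set of a graph of maximum degree three in expected time $\tilde O(n^{3/2})$.

## 1. Introduction.

In the matroid parity problem the elements of a matroid are grouped in pairs, and we seek an independent set made of as many pairs as possible. The graphic case contains both nonbipartite matching and graphic matroid intersection. Together with the cographic case it is used for spanning trees of 3-uniform hypergraphs [L], electrical networks with gyrators [R], maximum genus [FGM] and feedback vertex sets [UKG].

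Gabow and Xu [GX] showed that, up to logarithmic factors, graphic matroid intersection can be solved within the $O(\sqrt n\,m)$ bound of Hopcroft and Karp for bipartite matching [HK]. This paper proves the nonbipartite counterpart, using randomization. Graphic matroid parity can be solved in expected time within logarithmic factors of the $O(\sqrt n\,m)$ bound of Micali and Vazirani [MV]. Throughout, $n$, $m$ and $r$ denote the number of vertices, the number of edges and the rank, and $\tilde O$ hides powers of $\log m$.

Gabow and Stallmann [GS85] solved graphic parity in time $\tilde O(nm)$. The algebraic algorithm of [CLL] takes time $\tilde O(n^4)$, which is better for very dense multigraphs. Recently Terao [T] obtained the randomized bound $\tilde O(n^{3/2}\sqrt m+\sqrt n\,m)$. Our bound equals this for $m\ge n^2$ and improves it by a factor $n/\sqrt m$ for smaller $m$. Some special cases admit faster algorithms: bipartite matching takes almost-linear time [CKL], and the same has been announced for nonbipartite matching [O]. We use neither result.

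Our algorithm finds many shortest augmenting paths at a time. Hamada and Iwata [HI] showed how to find one shortest path for linear matroid parity, and they bounded its length. Finding a maximal set of such paths efficiently on a graphic matroid is left open in [T]. There are two obstacles.

The first is that a blossom used by one shortest path is not used up, as it would be in graph matching. A later path can extend the first one inside the blossom. We handle this by replacing each blossom with a chain, on which the exit point can only advance.

The second is that blossoms introduce sums of edges, so the resulting problem is no longer given by a graph. Our main lemma (Lemma 5.2) shows that after any number of augmentations, the matrix entries we need can still be read from one spanning tree, using $O(1)$ edges for each row and column.

Several ingredients come from earlier work. Singletons, buds, tips, transforms and the use of range searching are from [GS85, GS86]. Our search forms blossoms in order of length, as in [MV, HI], and its analysis resembles the dual arguments of [G, IK]. The procedure of Section 4 is a form of the double depth-first search of [MV]. Rebuilding after a batch of changes follows the wakened graph of [GX]. Random labels are used as in [KKM]; related fingerprints appear in [T].

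Section 2 defines augmenting paths. Sections 3 and 4 give the Search Step and the Blocking Step. Section 5 supplies the data structures and proves the time bound, and Section 6 gives applications. We close this section with notation.

All linear algebra is over $F=GF(2)$, and all forms are alternating bilinear forms. Vectors $u,v$ are *adjacent* under a form $\Psi$ if $\Psi(u,v)=1$, and *orthogonal* otherwise. $\Psi[Z]$ is the matrix of $\Psi$ on a set $Z$. The empty matrix is nonsingular.

Let $Z$ be part of a fixed basis, with $\Psi[Z]$ nonsingular. For each $z\in Z$ enlarge the space by a *dual* $z^*$, adjacent to $z$ and to no other basis vector or dual. The *Schur complement* is
$$(\Psi/Z)(u,v)=\Psi(u,v)+\Psi(u,Z)\,\Psi[Z]^{-1}\,\Psi(Z,v).$$
It is unchanged if $Z$ is replaced by another basis of its span, and it vanishes for $u$ in that span. For $Y$ disjoint from $Z$, $\Psi[Z\cup Y]$ is nonsingular exactly when $(\Psi/Z)[Y]$ is, and then $\Psi/(Z\cup Y)=(\Psi/Z)/Y$. For a basis vector $u\notin Z$,
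$$(\Psi/Z)(u,v)=\Psi\Big(u+\sum_{z\in Z}(\Psi/Z)(u,z^*)\,z,\ v\Big).\tag{1}$$

## 2. Augmenting paths.

This section states the problem in terms of a form $A$ and introduces the expansion used to analyze it.

A *matching* is an independent union of pairs. We may assume the graph is connected, since identifying one vertex from each component does not change the matroid. Choose a base and add a parallel copy of each of its elements. (In the cographic case this subdivides an edge.) The copies are *singletons*. The algorithm maintains a base $B$ consisting of a matching $M$ and singletons. Initially $M=\emptyset$. A singleton that leaves $B$ is discarded.

Let $T$ be the spanning tree $B$ in the graphic case, and its complement in the cographic case. Set $A(e,f)=A(f,e)=1$ if $e\notin T$ and $f\in T$ is on the fundamental cycle of $e$. All other entries are 0. It is well known that $T\oplus D$ is a spanning tree exactly when $A[D]$ is nonsingular. The form of that tree is $A/D$, with $e^*$ in place of $e$ for each $e\in D$.

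Give each singleton a fictitious mate, called a *terminal*, with a zero row in $A$. Now the set $E$ of all elements is partitioned into $O(m)$ pairs. For a set of pairs $X$, let $|X|$ count its pairs and $\sigma(X)$ its terminals. Call $X$ *feasible* if $A$ is nonsingular on its nonterminal elements. To *flip* $X$ is to exchange these elements in $B$; this enlarges $M$ by $\sigma(X)/2$ pairs. An *augmenting path* is a feasible $X$ with $\sigma(X)=2$, and its *length* is $|X|$. Define
$$c_L(X)=|X|-L\sigma(X)/2 .$$

**Lemma 2.1.** Suppose $c_L\ge0$ on all feasible sets, where $L>0$.

(*i*) $M$ is within $2r/L$ pairs of maximum.

(*ii*) Flip a feasible $X$ with $c_L(X)=0$. Then every set $Y$ that is now feasible has $c_L(Y)\ge0$. If equality holds, then $Y$ is disjoint from $X$ and $X\cup Y$ was feasible before the flip.

**Proof.** (*i*) We argue as in [GS86, HI]. Let $M^*$ be a maximum matching sharing the most pairs with $M$. Then $M^*$ spans $M$. Otherwise, adding the pair of an unspanned element of $M$ would create exactly one circuit. That circuit has an element outside $M$, and deleting its pair would contradict the choice of $M^*$.

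So $M^*$ extends to a base by singletons of $B$. If $M$ is $\delta$ pairs short, this gives a feasible $X$ with $\sigma(X)=2\delta$ and $|X|\le2r$. Hence $L\delta\le2r$.

(*ii*) The set $X\oplus Y$ was feasible, and $c_L(X\oplus Y)=c_L(Y)-2|X\cap Y|$. ∎

We work in the exterior algebra of $F^E$, which is commutative and has $v^2=0$ for every vector $v$. For a form $\Psi$ define
$$W_\Psi(v_1\cdots v_k)=\sum_\mu\ \prod_{ij\in\mu}\Psi(v_i,v_j)\prod_{i\text{ unmatched}}v_i ,$$
where $\mu$ ranges over the partial matchings of $\{1,\dots,k\}$. This is Wick's expansion. It is multilinear. It vanishes if $v_1=v_2$, as one sees by interchanging indices 1 and 2. So it defines a linear operator, and clearly $W_{\Psi+\Psi'}=W_\Psi W_{\Psi'}$.

The constant term is the Pfaffian, which is 1 exactly when $\Psi[v_1,\dots,v_k]$ is nonsingular. For odd $k$ call the linear term the *kernel* of $\{v_1,\dots,v_k\}$. Adding a vector to this set makes it nonsingular exactly when that vector is adjacent to the kernel.

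Write $N(X)=W_A(\prod_{e\in X}e)$. Then $X$ is feasible exactly when the product of its terminals is a monomial of $N(X)$. Suppose the pairs are partitioned into sets $H$, and let $A^\circ$ be $A$ with the entries inside each $H$ set to zero. Then
$$N(X)=W_{A^\circ}\Big(\prod_H N(X\cap H)\Big).\tag{2}$$

## 3. Search Step.

This section finds a shortest augmenting path in time $\tilde O(m)$. It also builds the structure used to find further paths of the same length.

### 3.1. The algorithm.

The search has a time $\tau$ that increases continuously from 1. The pairs are partitioned into *clusters*, each an *unreached* pair or a *blossom*. Each cluster $H$ has a basis of $F^H$, and each basis vector $v$ has a *level* $\lambda(v)$.

- An unreached pair has its two elements as basis, both of level $(\tau+1)/2$.
- A blossom $H$ has an integer *entrance* $k_H$. One basis vector is an element $t_H$, the *tip*, of level $\tau-k_H$. The others are *outer vectors*.

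An outer vector is an element or a sum of two elements; in the latter case it is a *transform*. It has an integer level and a set of pairs $P(v)$, and it never changes once created. For an arbitrary vector $v$, $\lambda(v)$ is the largest level in its expansion. A change of basis is *level-preserving* if each new basis vector is a sum of old ones of its own level.

The blossoms form a forest. A nonroot blossom $H$ has a *bud* $b_H$, an outer vector of level $k_H$ in its parent. In stage 1, at time 1, each singleton and its terminal become a root with entrance 0. The terminal is the tip. The singleton is outer with level 1, and its set $P$ is this one pair. At each time $\tau=2h+1\ge3$, *stage* $\tau$ executes two steps.

*Grow step.* Scan the outer vectors $b$ of level $h$ in order of creation. While $b$ is adjacent to an element $e$ of an unreached pair $\{e,\bar e\}$, make this pair a blossom with entrance $h$, bud $b$ and tip $e$. Its outer vector is $\bar e+A(b,\bar e)e$, with level $h+1$ and set $P(b)\cup\{e,\bar e\}$. We say the pair is *grown from* $b$, and put $k(e)=k(\bar e)=h$. Singletons and terminals have $k=0$.

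*Blossom step.* Repeat the following while two different blossoms contain adjacent outer vectors $x,x'$ with $\lambda(x)+\lambda(x')=\tau$.

If the blossoms are in different trees, halt and return $P(x)\cup P(x')$. Otherwise let $J_0$ be their nearest common ancestor. The *side* of $x$ is the tree path from its blossom to $J_0$, excluding $J_0$, and similarly for $x'$. If both sides are nonempty and their topmost blossoms have the same bud, merge the two sides and let $J_1$ be either topmost blossom. Otherwise merge both sides with $J_0$, and let $J_1=J_0$.

The new blossom takes its tip, entrance and bud from $J_1$, and keeps all outer vectors of the merged blossoms. For each merged $J\ne J_1$, the tip $t_J$ is replaced by a new outer vector $v_J$ of level $\tau-k_J$, specified in Section 3.2. For $J$ on the side of $x$,
$$P(v_J)=P(x')\cup\big(P(x)-P(b_J)\big),$$
and symmetrically for the other side.

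The blossoms existing just after the grow step are the *atoms* of the stage. A blossom existing at the end of a completed stage is *closed*. The *weight* of a monomial in the basis vectors is the sum of $\lambda(v)-\tau/2$ over its factors. Let $\bar N(X)$ be the part of $N(X)$ of weight exactly $|X|$.

**Lemma 3.1.** Every change of basis is level-preserving, and the following always hold.

(*i*) The elements of an outer vector $v$ have a common value $k(v)$. If $v$ was created in stage $\tau_v$ then $\lambda(v)=\tau_v-k(v)>k(v)$. If $v$ is a transform, an earlier outer vector $\pi(v)$ of level $k(v)$ is adjacent to both its elements.

(*ii*) An element $e$ of a blossom $H$ is orthogonal to every outer vector of level less than $k(e)$, and $\lambda(e)\le\tau-k(e)$. In particular, if $k(e)>k_H$ then $e$ is a sum of outer vectors of $H$.

(*iii*) Every $e\in H$ has $k(e)\ge k_H=k(t_H)$. Pairs with $k>k_H$ were grown from vectors of $H$. If $H$ is not a root, its other pairs were grown from $b_H$, and $t_H$ is the only basis vector of $H$ adjacent to $b_H$.

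(*iv*) An outer vector $v$ of $H$ has $P(v)-H=P(b_H)$. For a root this set is empty.

(*v*) Adjacent basis vectors of different clusters have level sum at least $\tau$. At the end of a stage the sum exceeds $\tau$ if both are outer.

(*vi*) If $X$ lies in one cluster, no monomial of $N(X)$ has weight above $|X|$.

(*vii*) If $K$ is an atom and $\emptyset\ne X\subseteq K$, then $\bar N(X)=t_Ku$, where $u$ is a sum of zero or more outer vectors of $K$ of level $k_K+|X|$. If $X=P(v)\cap K$ for an outer vector $v$ of $K$, then $u=v$.

### 3.2. Analysis.

We prove Lemma 3.1 by induction on the execution, specifying $v_J$ along the way. Stage 1 is clear.

*The grow step* is level-preserving and preserves (*i*), (*iii*) and (*iv*). A vector created in stage $2h+1$ has level at least $h+1$. So all outer vectors of level $j$ exist before stage $2j+1$, whose grow step leaves no unreached element adjacent to them. This gives the first part of (*ii*). The bound on $\lambda(e)$ holds when $e$ is reached, and it persists because no level rises faster than $\tau$.

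*For the blossom step*, consider the basis just after the grow step of stage $\tau=2h+1$. A vector of level $j$ has *position* $\min(j,\tau-j)$. It is *low* if $j\le h$ and *high* otherwise. Define a form $\Gamma$ on this basis. It agrees with $A$ on vectors of different clusters with level sum $\tau$, and is zero elsewhere. Thus $\Gamma$ joins only a low and a high vector of the same position, and it vanishes on unreached pairs.

Matching two vectors in (2) removes nonnegative weight, by (*v*). It removes zero weight exactly for the entries of $\Gamma$. So (*vi*) extends to every set of pairs $X$, and
$$\bar N(X)=W_\Gamma\Big(\prod_H\bar N(X\cap H)\Big),\tag{3}$$
where $H$ ranges over atoms and unreached pairs. In particular, merging clusters preserves (*v*) and (*vi*), as does a level-preserving change of basis.

An *arc* is the set $\{t_K,b_K\}$ for a nonroot atom $K$. Consider two arcs with the same position and different buds. By (*iii*) and the scanning order, the earlier bud is orthogonal to the other tip. Hence $\Gamma$ is nonsingular on their union.

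A *route* $Z$ consists of the tip and one outer vector $u_K$ from each of some atoms $K$. Let $P(Z)=\bigcup_K(P(u_K)\cap K)$, and let $Z_j$ be the part of $Z$ in position $j$.

We claim that throughout the stage, each outer vector $v$ has a route $Z=Z(v)$ with $P(Z)=P(v)$ and the following properties. Here $H$ is the current blossom of $v$, and $i$ is the position of $v$.

- The part of $Z$ outside $H$ is $Z(b_H)$, or empty if $H$ is a root.
- $Z_0$ is a terminal. For $0<j<i$, $Z_j$ is empty or an arc.
- $Z_i$ is $\{v\}$ or a triple $\{b,g,g'\}$ with kernel $v$ under $\Gamma$. In a triple $b$ is low, and $g,g'$ are two tips of atoms or the two vectors of a pair just grown.
- For $j>i$, $\Gamma[Z_j]$ is nonsingular, and $Z_j$ is empty if $v$ is low.

For $v$ in an atom $K$ take $Z(v)=Z(b_K)\cup\{t_K,v\}$. The properties are immediate. The triple occurs only when $K$ was just grown.

Now let $x,x'$ cause a merge, and let $i$ be their common position. For $J\ne J_1$ on the side of $x$ put
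$$Z=Z(x')\cup\big(Z(x)-Z(b_J)\big).$$
The two parts lie in different blossoms, so $Z$ is a route. *Define $v_J$ as the kernel of $Z_{k_J}$*, and set $Z(v_J)=Z$. By (*i*) and (*iii*), $k_J\le i$. Positions below $k_J$ come from $Z(x')$ alone. Positions above $i$ come from the route of whichever of $x,x'$ is high.

*Case 1: $k_J<i$.* Then $\Gamma[Z_i]$ is nonsingular, because $x$ and $x'$ are adjacent. Each position strictly between $k_J$ and $i$ holds at most two arcs, with different buds, and so is nonsingular. In position $k_J$, the route $Z(x)$ has an arc $\{t,b_J\}$, while $Z(x')$ has nothing or an arc $\{t',b'\}$. Accordingly
$$v_J=t\qquad\text{or}\qquad v_J=t+A(b',t)\,t'.$$

*Case 2: $k_J=i$.* By (*i*), $x$ is high, lies in $J$, and was created in this stage. Position $i$ of $Z(x)$ is a triple $\{b_J,g,g'\}$, so $Z_i=\{x',g,g'\}$. Thus $v_J$ is the nonzero vector in the span of $g,g'$ that is orthogonal to $x'$. It differs from $x$, so it is adjacent to $b_J$.

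This proves the claim. It also gives (*i*), with $\pi(v_J)$ the low vector of the triple.

Next we check that the new vectors complete a basis. Write $\equiv$ for congruence modulo the old outer vectors of the merged blossoms. By (*iii*), $v_J\equiv t_J$ in Case 2 and $t\equiv t_J$ in Case 1.

If $t'$ exists it lies in a merged blossom. Indeed, the rest of $Z(x')$ is the route of the new blossom's bud, whose tips have positions below $k_J$. By (*ii*), $t'\equiv0$ unless it lies in a blossom $J'$ on the other side with $k_{J'}=k_J$. In that event $b'=b_{J'}$ and $t'\equiv t_{J'}$. There are two possibilities:

- If $b_J\ne b_{J'}$, then $v_J,v_{J'}$ arise from $t_J,t_{J'}$ by a triangular substitution, by the remark on arcs.
- If $b_J=b_{J'}$, then $J'=J_1$ keeps its tip, and $v_J=t+t'$ is orthogonal to the common bud.

So we have a level-preserving change of basis. Properties (*iii*) and (*iv*) follow. For (*iii*), note that a vector whose value $k$ exceeds the new entrance is orthogonal to the bud, by (*ii*).

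*Between stages*, consider (*v*) first. By induction, an outer vector has odd level exactly when its elements are in $B$. So adjacent outer vectors have odd level sum. If they lie in different blossoms after stage $\tau$, this sum is at least $\tau+2$. An outer vector adjacent to an unreached element has level at least $h+1$, which suffices until time $\tau+2$. Every other level sum rises at least as fast as $\tau$.

The monomials of $N(X)$ have even degree. Within a blossom $K$, the weight of a monomial $t_Kv$ stays constant. The weight of every other monomial of positive degree strictly decreases. Weights in an unreached pair are constant. This gives (*vi*), and the first part of (*vii*) for the next stage. Both parts of (*vii*) are clear for an atom that is a single pair.

For the second part of (*vii*), let $K$ be a blossom at the end of stage $\tau$, with an outer vector $v$ in position $i$. Apply (3) and (*vii*) to the atoms in $K$. They show that $\bar N(P(v)\cap K)$ is a product over positions $j\ge k_K$. Its factors are $W_\Gamma$ applied to $Z_j(v)-b_K$.

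All factors other than those for $k_K$ and $i$ have constant term 1. If $i>k_K$, the factor for $k_K$ is the tip $t$ of an atom, and the factor for $i$ has linear term $v$. If $i=k_K$, the single factor is $gg'=tv$, where $t$ is one of $g,g'$ that is adjacent to $b_K$. In both cases the quadratic part is $tv$, and $t$ equals $t_K$ plus outer vectors. Only the monomial $t_Kv$ keeps its weight as time advances. This completes the proof of Lemma 3.1. ∎

Call a route *valid* if $\Gamma$ is nonsingular on its nonterminal vectors.

**Lemma 3.2.** In stage $\tau$, every feasible set has $c_\tau\ge0$. If $Z$ is a valid route then $P(Z)$ is feasible and $c_\tau(P(Z))=0$. If the search halts in stage $L$, it returns an augmenting path of length $L$.

**Proof.** The product of the terminals of $X$ has weight $\tau\sigma(X)/2$, which gives the first statement. For $X=P(Z)$ this product occurs in $\bar N(X)$, by (3) and Lemma 3.1(*vii*). This gives the second. Finally $Z(x)\cup Z(x')$ is valid, by the argument of Case 1. ∎

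So if $\tau$ exceeds the number of pairs, no feasible set has a terminal. The search then stops, and $M$ is maximum by Lemma 2.1(*i*).

### 3.3. Extending a path inside a blossom.

Let the search halt in stage $L$, and let $H$ be an atom of that stage. For outer vectors $x,v$ of $H$, write $x\prec v$ if both of the following hold:

- $\lambda(x)<\lambda(v)$;
- every closed blossom $K$ with $k_K<\lambda(x)$ that has $v$ as an outer vector also has $x$ as an outer vector.

It follows directly that $\prec$ is transitive.

**Lemma 3.3.** If $P(x)\cap H\subsetneq Y\subseteq H$ and $t_Hv$ is a monomial of $\bar N(Y)$, then $x\prec v$.

**Proof.** We have $\lambda(v)=k_H+|Y|>\lambda(x)$. Let $K$ be a closed blossom with outer vector $v$ and $k_K<\lambda(x)$. We prove two facts.

(a) $|Y\cap K|=\lambda(v)-k_K$.

Consider consecutive closed blossoms $K'\subset K''$ between $K$ and $H$. Suppose $v$ occurs in $\bar N(Y\cap K'')$. In the stage that forms $K''$, the changes of basis involve only tips of atoms and vectors created in that stage. So $v$ also occurs when $\bar N(Y\cap K'')$ is written in the bases of the atoms. By (3), $v$ occurs in $\bar N(Y\cap K')$. Descending from $H$ to $K$ and applying Lemma 3.1(*vii*) gives (a).

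(b) For any outer vector $y$, the set $P(y)\cap K$ is empty or equals $P(u)\cap K$, where $u$ is an outer vector of $K$ and either $u=y$ or $\lambda(u)<\lambda(y)$.

For vectors existing when $K$ becomes closed, this follows from Lemma 3.1(*iv*). For a later vector, a nonempty intersection with $K$ is inherited. It comes from the bud in a grow step, and from one of the two vectors causing the merge in a blossom step. That vector has smaller level, except for the high vector of Case 2. The latter has equal level but was created in the current stage, so it is not $u$. Thus (b) follows by induction.

By (a), $|Y-K|=k_K-k_H$. Since $Y$ contains the $\lambda(x)-k_H$ pairs of $P(x)\cap H$,
$$|P(x)\cap K|\ge\lambda(x)-k_K>0 .$$
By (b) the left side is $\lambda(u)-k_K$. Hence $\lambda(u)\ge\lambda(x)$, and so $u=x$. ∎

### 3.4. Implementation.

Take an Euler tour of $T$. Assign distinct increasing *coordinates* to the two traversals of each edge and to one visit of each vertex. A nontree edge gets the two coordinates of its ends. Then for any vectors $u,v$,
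$$A(u,v)=\#\{(p,q):p<q\}\bmod 2,\tag{4}$$
where $p$ ranges over the coordinates of tree edges in either vector, and $q$ over the coordinates of nontree edges in the other. So if the coordinates of $u$ are kept sorted, $A(u,v)$ takes time $\tilde O(1)$ per element of $v$.

Regard a sum of at most two nontree edges as a point in four dimensions. By (4), the neighbors of a sum of at most two tree edges fill $O(1)$ boxes. These split into $O(\log^4m)$ dyadic boxes, and a point lies in $O(\log^4m)$ dyadic boxes. Thus each such vector has $\tilde O(1)$ *keys*, and a tree vector is adjacent to a nontree vector exactly when they share a key.

**Lemma 3.4.** The search takes time $\tilde O(m)$. For a route $Z$ of the last stage, $P(Z)$ can be listed in time $\tilde O(m)$. The relation $x\prec v$ can be tested in time $\tilde O(1)$.

**Proof.** For the grow step, list the unreached elements under each key.

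For the blossom step, keep the outer vectors of each key and type (tree or nontree) in a search tree ordered by blossom name. It supplies a vector of least level, and one of least level outside that vector's blossom. This determines the least level sum across different blossoms for the key. A heap holds these sums. A merge renames the smaller blossoms, so each vector is renamed $O(\log m)$ times. The two sides are found by climbing, always from the blossom with larger entrance.

To compute $v_J$, store each triple with its kernel. We also need the arc of $Z(x)$ in a given position below that of $x$. Those arcs lie on the root path of one atom in the forest of atoms. We record that atom with $x$; the vector $v_J$ inherits it from $x'$.

Make each pair a child of a pair that meets the vector from which it was grown. In this forest $k$ decreases toward the root. By Lemma 3.1(*iii*), a root path follows the root path of its atom, and it leaves each atom $K$ at a pair with $k=k_K$. So jump pointers find the desired arc in time $\tilde O(1)$.

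The sets $P(v)$ are not stored. Suppose $K$ was formed by a merge. Then $P(v)\cap K$ is a union of sets $P(u)\cap J$ over distinct merged blossoms $J$. These are found by following buds from $v$, or from $x$ and $x'$ if the merge created $v$. So $P(Z)$ is listed by visiting each blossom ever formed at most once.

Finally, the closed blossoms with outer vector $v$ are nested, with nonincreasing entrances. Jump pointers find the smallest one with entrance below $\lambda(x)$. An ancestor test tells whether $x$ is one of its outer vectors. ∎

## 4. Blocking Step.

This section finds a maximal set of shortest augmenting paths, using an operation *find* that is implemented in Section 5. Let the search halt in stage $L=2h+1$. Rerun it up to the end of the grow step of that stage. From now on atoms, levels and $\Gamma$ refer to this moment.

### 4.1. The layered problem.

For each atom $H$ and each $j$ from $k_H+1$ to the highest outer level of $H$, form a *group* $(H,j)$. It has a *node* for each outer vector of $H$ of level $j$. If $j>1$ it also has a *dummy* node, for the zero vector. By Lemma 3.1(*vii*) there are $O(m)$ nodes in all.

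A node of $(H,j)$ has two *ends*. Its *front* has level $j$ and carries the node's vector. Its *back* has level $L+1-j$, and carries $t_H$ if $j=k_H+1$ and zero otherwise. Backs that carry terminals are discarded.

Let $\chi$ be the form joining every front of $(H,j)$ to every back of $(H,j+1)$. Let $\Phi$ be $\chi$ plus the value of $\Gamma$ on the carried vectors. Ends adjacent under $\Phi$ have level sum $L$.

A set $Q$ of nodes is *valid* if $\Phi$ is nonsingular on its ends. A valid set has at most one node per group, since the backs of a group have equal rows and a group $(H,1)$ has only one node. The groups it uses in an atom form an initial segment, since a back outside the first group is adjacent only to fronts of the preceding group.

For any $Q$ with these two properties, let $x_H$ be the vector of the last node in each used atom $H$. Let $Z(Q)$ consist of these $t_H$ and $x_H$. In the Pfaffian of $\Phi[Q]$, each back outside a first group must be matched to the preceding front. Hence $Q$ is valid exactly when $Z(Q)$ is a valid route. In particular the last node of an atom is not a dummy.

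A node of an unused group of $H$ is *allowed* if $H$ is unused, or the node is a dummy, or its vector $v$ satisfies $x_H\prec v$. We only ever add allowed nodes to $Q$. By transitivity the set of allowed nodes then only shrinks. A valid $Q$ is *blocking* if no nonempty set of allowed nodes can be added to it validly.

**Lemma 4.1.** If $Q$ is blocking, then after $P(Z(Q))$ is flipped every augmenting path is longer than $L$.

**Proof.** Let $X=P(Z(Q))$. By Lemmas 3.2 and 2.1(*ii*) no path is shorter than $L$. Suppose $Y$ has length $L$. Then $Y$ is disjoint from $X$, and the product of the terminals of $X\cup Y$ occurs in $\bar N(X\cup Y)$.

Since $\Gamma$ vanishes on unreached pairs, (3) shows that $X\cup Y$ lies in the atoms. Expand each factor of (3) using Lemma 3.1(*vii*). Some term is a valid route. Its outer vector $v_H$ equals $x_H$ if only $X$ meets $H$. If both $X$ and $Y$ meet $H$, then $x_H\prec v_H$ by Lemma 3.3.

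For each atom meeting $Y$, add to $Q$ the node of $v_H$ and one allowed node from each unused group below it. The result is valid, a contradiction. ∎

A node of a group $(H,h+1)$ is a *bridge*. Both its ends are high and have position $h$. Call these two ends *points of depth* $h+1$. Every other node has a low end in some position $d\le h$ and, if $d>1$, a high end in position $d-1$. Call that node a *point of depth* $d$.

So $\Phi$ consists of one matrix for each position $d=1,\dots,h$. Its rows are the high ends, indexed by the points of depth $d+1$. Its columns are the low ends, indexed by the points of depth $d$. The same is true of $\Phi/Q$.

A set $I_d$ of allowed points of depth $d$ is *linkable* if there are sets $I_{d-1},\dots,I_1$ of allowed points of the lower depths such that each submatrix $(\Phi/Q)[I_{j+1},I_j]$ is square and nonsingular. By Laplace expansion, subsets of linkable sets are linkable. It follows that $Q$ is blocking if no bridge has its two points linkable.

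Conversely, a linkable bridge and the points linking it can be added to $Q$. Call this an *augmentation*. It adds two terminals to $Z(Q)$ and $L$ nodes to $Q$. The Schur complement rule gives:

(∗) If a set is linkable after an augmentation, then its union with the two added points of its depth was linkable before.

### 4.2. The algorithm.

A point is *live* if it is allowed and has not been killed. The live points of each depth are partitioned into *classes*. Initially $Q=\emptyset$, each group $(H,j)$ with $j\le h$ is a class, and every other point is a class by itself. Classes change only by merging and by losing points. We maintain two invariants.

(I1) Every linkable point is live.

(I2) Each class of depth 1 is a single point. For any other class, consider its rows of $\Phi/Q$ restricted to live columns. Either they have rank at most one, or all their nonzero columns lie in one class.

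These hold initially. By induction on depth they imply that no two points of one class form a linkable set.

The algorithm uses one operation, whose argument $w$ is a row of $\Phi/Q$ or a sum of two rows:

*find*$(w,K)$ – return a live column outside class $K$ in which $w$ has a 1, if there is one ($K$ may be empty).

The procedure *descend*$(a,b)$ takes live points of equal depth in different classes. At depth 1 it succeeds. At larger depth, call two live columns *good* if they lie in different classes and form a nonsingular matrix with rows $a,b$.

While good columns $a',b'$ exist, call *descend*$(a',b')$, and succeed if that call succeeds. When no good columns exist, do the first applicable action below and fail.

1. If row $a$ is zero on the live columns, kill $a$.
2. If row $b$ is zero on the live columns, kill $b$.
3. Merge the classes of $a$ and $b$.

The main loop calls *descend* once for each bridge whose points are still live. When a call succeeds, it augments $Q$ and kills the entire class of each added point.

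To look for good columns, take each $w\in\{a,b,a+b\}$. Call *find*$(w,\emptyset)$, and if it returns a column, call *find* again excluding that column's class.

If good columns exist, two of the returned columns are good. To see this, call the two entries of a column its *pattern*. Two nonzero columns are good exactly when they differ in both pattern and class. If no two returned columns do, then all have one pattern or all have one class. In the first case the $w$ that vanishes on this pattern returned nothing, so every nonzero live column has this pattern. In the second case no second call returned anything, so every nonzero live column is in this class.

One kind of call is treated differently, because Section 5 cannot supply certain entries. A call is *exceptional* if one of its rows, say $a$, is a front of an atom $H$ in position $d$, and $(H,d)$ is an unused group.

In that case row $b$ is a back of $(H,d+1)$. Indeed, for $d<j\le L-d$, the backs of $(H,j)$ are adjacent in $\Phi/Q$ exactly to the fronts of $(H,j-1)$. Following the recursion up from $a$ thus shows that the bridge belongs to $H$. Following it down from the bridge's back gives a point in each of $(H,h),\dots,(H,d+1)$.

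An exceptional call looks for good columns as follows. It sets $b'=\textit{find}(b,\emptyset)$; if there is none, it kills $b$ and fails. Otherwise let $K$ be the class of $b'$. It contains all live points of $(H,d)$, and hence all nonzero live columns of row $b$. If *find*$(a,K)$ returns $a'$, then $a',b'$ are good. If not, the call merges the classes of $a$ and $b$ and fails. So the entries of row $a$ in the group $(H,d)$ are never examined.

**Lemma 4.2.** The algorithm ends with a blocking set, after $O(m)$ calls to *find*.

**Proof.** Killing a zero row preserves (I1), and no kill harms (I2).

Consider an ordinary merge. Both rows are nonzero and there are no good columns. Suppose first that their nonzero columns lie in one class. By (I2) the same class contains the nonzero columns of all rows in both classes. Otherwise the two rows are equal, and by (I2) both classes have rank one and are spanned by this row. Either way (I2) is preserved.

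In an exceptional merge the class of $a$ is $\{a\}$. This is clear for a bridge, which is tried only once. Otherwise any earlier call on $a$ was also exceptional. A merge there would have put $a$ in the class of $(H,d+1)$, which contains $b$. So the merged class has all its nonzero columns in $K$.

Consider an augmentation. By (∗), sets that were not linkable remain so, and no classmate of an added point is linkable. This gives (I1).

For (I2), let rows $a,b$ and columns $a',b'$ be added in some position. Each remaining row changes by a combination of rows $a,b$ that depends linearly on its entries in $a',b'$. So a class of rank at most one keeps that property. Now let a class have all its nonzero columns in a class $K$. If $K$ contains neither $a'$ nor $b'$, its rows do not change. Otherwise $K$ contains exactly one of them and is killed. On the remaining columns the new rows are multiples of a single row. Thus (I2) holds.

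After a failed call on a bridge, its two points are not linkable, and by (∗) they never become so. Hence the final $Q$ is blocking.

A failed call kills a point or merges two classes, and a successful call adds its points to $Q$. So there are $O(m)$ calls to *descend*. Each attempt to find good columns begins a call or ends one. ∎

## 5. Data structures.

This section implements *find* and completes the analysis. Section 5.1 represents $\Phi/Q$ by a spanning tree. Section 5.2 uses two such trees, an old one for searching and the current one for solving linear equations.

### 5.1. A spanning tree for the layered problem.

We first note that entries of large level sum can be ignored.

**Lemma 5.1.** Let each vector of $U\cup\{u,v\}$ have a half-integer *grade*, with the grades of $u$ and $v$ summing to $L$. Suppose each nonzero entry of $\Psi$ among these vectors that involves $U$ has grade sum at least $L$. Let $\Psi_0$ retain only the entries with sum exactly $L$. If $\Psi_0[U]$ is nonsingular, then so is $\Psi[U]$, and $\Psi(u,U)\Psi[U]^{-1}\Psi(U,v)$ has the same value for $\Psi_0$ as for $\Psi$.

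**Proof.** Multiply each vector of grade $g$ by $\xi^{2g-L}$, for an indeterminate $\xi$. The relevant entries become polynomials in $\xi$. The determinant on $U$ is multiplied by a power of $\xi$, and the stated product is unchanged. Now set $\xi=0$. ∎

To represent $\chi$, attach to the graph one new vertex for each group, joined to it by two parallel edges. Put one of the two in $T$.

**Lemma 5.2.** Let $Q$ be valid. Each used atom $H$ has a set $D_H$ of $O(L)$ elements, depending only on $x_H$, such that $T_Q=T\oplus\bigcup_H D_H$ is a spanning tree. Its form $A_Q$ has the following properties.

(*i*) Each allowed end $w$ has a vector $\varphi_Q(w)$ of $O(1)$ edges. If allowed ends $w,y$ have level sum $L$ and are not two fronts of one atom, then
$$(\Phi/Q)(w,y)=A_Q(\varphi_Q(w),\varphi_Q(y)).$$

(*ii*) Each end $z$ of $Q$ has a vector $\varphi_Q(z^*)$ of $O(L)$ edges. For an allowed end $w$ of the same level as $z$, the entry $(\Phi/Q)(w,z^*)$ equals $A_Q(\varphi_Q(w),\varphi_Q(z^*))$ plus a term computable in time $\tilde O(1)$.

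After $\tilde O(L)$ preprocessing for each $x_H$, the vector $\varphi_Q(w)$ can be computed in time $\tilde O(1)$, and $\varphi_Q(z^*)$ in time $\tilde O(L)$.

**Proof.** Let $Z$ be $Z(Q)$ without its terminals. There are four steps.

*Step 1: from $\Phi$ to $\Gamma$.* Assign *proxies* as follows.

- The proxy of an allowed end is the vector it carries. The exception is a back in the first unused group of a used atom $H$, whose proxy is $x_H^*$.
- Let $z$ be an end of $Q$ in atom $H$. The proxy of $z^*$ is $t_H^*$ if $z$ carries $t_H$, and $x_H^*$ if $z$ is the last front. It is zero for any other front. For any other back it is the vector of the preceding front of $Q$.

Give the dual of a vector of level $j$ the level $L-j$.

Eliminate each nonlast front $f$ of $Q$ together with the following back $g$. Among the ends of $Q$, their duals and the allowed ends, $g$ is adjacent only to $f$ and $g^*$. So the elimination just gives $g^*$ the entries of $f$. The ends of $Q$ that remain form a copy of $Z$. Hence each entry in (*i*) and (*ii*) is the value of $\Gamma/Z$ on the two proxies, plus $\chi(w,y)$ in (*i*).

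*Step 2: the tree.* Fix a used atom $H$ and put $c_0=x_H$. While $c_s$ is a transform with $\pi(c_s)$ in $H$, put $c_{s+1}=\pi(c_s)$ and let $q_{s+1}$ be one of the elements of $c_s$. Levels decrease, so this ends at some $c_\ell$ with $\ell\le L$. Since $k(q_s)=\lambda(c_s)$, Lemma 3.1(*i*)–(*ii*) gives
$$A(c_s,c_{s'})=0\ \text{ for all }s,s',\qquad A(q_s,c_s)=1,\qquad A(q_s,c_{s'})=0\ \text{ for }s'>s.\tag{5}$$
If $\ell\ge1$, then $H$ existed at the end of stage $L-2$, and each $q_s$ was already a sum of outer vectors. Hence for $s\ge1$ we have $\lambda(q_s)\le L-2-\lambda(c_s)$ and $\lambda(c_s)\le h-1$.

If $c_\ell$ is an element, or if $H$ was grown in stage $L$, let $t=t_H$. Otherwise let $t$ be an element of $c_\ell$. Then $t$ is adjacent to $\pi(c_\ell)$, which lies outside $H$, so $\lambda(t)\ge L-k(t)$ by Lemma 3.1(*v*). Were $t$ a sum of outer vectors, its level would be at most $L-2-k(t)$. So in every case $t$ is $t_H$ plus vectors of lower level.

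Let $D_H$ consist of $t$ and the elements of $c_0,\dots,c_\ell$, omitting $t$ if it is a terminal. The values $k(c_s)$ are distinct, so $F^{D_H}$ has the basis
$$t,\ c_0,\ c_1,q_1,\ \dots,\ c_\ell,q_\ell .$$
In this basis the dual of $c_s$ is $e_s^*$, where $e_s$ is the element of $c_s$ other than $q_{s+1}$ or $t$. The dual of $t$ is $t^*$ or $t^*+e_\ell^*$.

Let $D=\bigcup_H D_H$, and let $U$ be the union of these bases. Grade $t$ and $c_0$ by their levels. For $s\ge1$, grade $c_s$ by $\lambda(c_s)+\frac12$ and $q_s$ by $L-\lambda(c_s)-\frac12$. Both of these grades exceed the levels.

By Lemma 3.1(*v*), nonzero entries between different atoms have grade sum at least $L$. Those with sum exactly $L$ form a copy of $\Gamma[Z]$. Within an atom, by (5), a nonzero entry involves $t$, or two vectors $q_s$, or $q_s$ and $c_{s'}$ with $s'\le s$. Its grade sum exceeds $L$, except for the entries $A(q_s,c_s)$, whose sum is $L$.

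So the entries with sum $L$ form a direct sum of $\Gamma[Z]$ and nonsingular $2\times2$ blocks. By Lemma 5.1, $A[D]$ is nonsingular, and $T_Q$ is a spanning tree.

*Step 3: lifting the proxies.* For each proxy $u$ of an atom $H$ we define $\hat u$, a sum of elements of $H$ and duals of elements of $D_H$. Its grade is the level of $u$.

If $u=0$ or $H$ is unused, let $\hat u=u$. If $u$ is $x_H^*$ or $t_H^*$, let $\hat u$ be the dual of $c_0$ or $t$. If $u$ is the vector of a nonlast front of $Q$, use the *long lift*
$$\hat u=u+\sum_{e\in D_H}A(u,e)\,e^*,$$
which is orthogonal to $D_H$.

There remains an outer vector $u$ with $c_0\prec u$. Let $p$ be the largest $s\ge1$ with $A(u,c_s)=1$, or 0 if there is none. We claim that
$$\lambda(q_s)<\lambda(u)\quad\text{for }1\le s<p.$$

Assume $p\ge1$ and put $\tau=\lambda(u)+\lambda(c_p)$, an odd number. Since $\lambda(c_s)>\lambda(c_p)$, it suffices to show $\lambda(q_s)\le\tau-\lambda(c_s)$. For $\tau\ge L$ this follows from Step 2.

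Let $\tau<L$. Lemma 3.1(*ii*) gives $k(u)\le\lambda(c_p)$, so $u$ was created by stage $\tau$. So was $c_p$. By Lemma 3.1(*v*), at the end of that stage they are outer vectors of one closed blossom $K$. We have $k_K<\lambda(c_p)<\lambda(c_0)$. Since $c_0\prec u$, the vector $c_0$ is also outer in $K$.

Now suppose $c_{s-1}$ is outer in $K$, with $s\le p$. Its element $q_s$ has $k(q_s)=\lambda(c_s)>k_K$. By Lemma 3.1(*ii*), $q_s$ is a sum of outer vectors of $K$ of level at most $\tau-\lambda(c_s)$. One of them is adjacent to $c_s$, so $c_s$ is outer in $K$ by Lemma 3.1(*v*). The claim follows by induction.

By (5) we can add to $u$ a combination of $q_1,\dots,q_{p-1}$ so that the result $u'$ is orthogonal to every $c_s$ other than $c_0$ and $c_p$. By the claim, $u'$ is $u$ plus vectors of lower level. Put
$$\hat u=u'+e_p^*+A(u',c_0)\,e_0^*,$$
omitting the term $e_p^*$ if $p=0$. Then $\hat u$ is orthogonal to every $c_s$. Its grade sum with $t$ or any $q_s$ exceeds $L$.

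In every case, the nonzero entries between $\hat u$ and $U$ have grade sum at least $L$. Those with sum exactly $L$ reproduce $\Gamma(u,Z)$. So for proxies $u,v$ with level sum $L$, Lemma 5.1 gives
$$(\Gamma/Z)(u,v)+\Gamma(u,v)=(A/D)(\hat u,\hat v)+A(\hat u,\hat v).\tag{6}$$
If $u,v$ belong to different atoms, then $A(\hat u,\hat v)=\Gamma(u,v)$ by Lemma 3.1(*v*), and these terms cancel. If they belong to one atom, then $\Gamma(u,v)=0$.

*Step 4: the vectors $\varphi_Q$.* Take the lift of the proxy, delete the elements of $D$, and rename each $e^*$ as $e$. The deletion does not affect $A/D$, and it removes all the $q_s$. Only $O(1)$ edges remain, or $O(L)$ for a long lift. To account for $\chi$, add the new tree edge of group $(H,j)$ to each allowed front of $(H,j)$. Add the parallel nontree edge to each allowed back of $(H,j+1)$.

Comparing levels shows when two nonzero proxies can share an atom. In (*i*) this happens only for two fronts, so (6) proves (*i*). In (*ii*) it happens only when $z^*$ has a long lift $\hat v$. The extra term is then $A(\hat u,\hat v)$. Since $\hat v$ is orthogonal to $D_H$, this term depends only on the $O(1)$ undeleted terms of $\hat u$. This proves (*ii*).

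It remains to compute $p$ and $A(u',c_0)$. For $p$, store under each key and type the largest $s$ for which $c_s$ has that key. Also compute $c=c_0+\sum_{s\ge1}\gamma_sc_s$ orthogonal to all the $q_s$. By (5) the coefficients $\gamma_1,\gamma_2,\dots$ are determined in turn, each by one evaluation of (4). Then $A(u,c)=A(u',c)$, so $A(u',c_0)=A(u,c)+\gamma_p$, with $\gamma_0=0$. The preprocessing takes time $\tilde O(L)$, and each $u$ takes time $\tilde O(1)$. ∎

### 5.2. Batches.

Divide the Blocking Step into *batches* of $\beta$ augmentations. Let $Q_0$ be the value of $Q$ when the current batch began, and write $A_0,\varphi_0$ for $A_{Q_0},\varphi_{Q_0}$. At the start of a batch, compute $T_{Q_0}$ and $\varphi_0$ of every allowed end, in time $\tilde O(m)$.

Keep the current tree $T_Q$ as an Euler tour tree [HeK]. It supports linking, cutting and computing a coordinate in time $O(\log m)$. An augmentation changes at most $L$ vectors $x_H$, so updating $T_Q$ takes time $\tilde O(L^2)$.

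After each augmentation, recompute $\varphi_Q(z^*)$ for each of the $O(\beta L)$ rows $z$ added in this batch, and sort its coordinates. This takes time $\tilde O(\beta L^2)$.

Let $w$ be a live row. Let $R$ be the set of at most $2\beta$ rows of the same position added in this batch. By (1), each live column $y$ has
$$(\Phi/Q)(w,y)=(\Phi/Q_0)\Big(w+\sum_{z\in R}\theta_z z,\ y\Big),\qquad\theta_z=(\Phi/Q)(w,z^*).\tag{7}$$
By Lemma 5.2(*ii*) and (4), each $\theta_z$ takes time $\tilde O(1)$. So in time $\tilde O(\beta)$ we can form
$$u=\varphi_0(w)+\sum_{z\in R}\theta_z\varphi_0(z),$$
a vector of $O(\beta)$ edges. For a sum of two rows, add their vectors.

By Lemma 5.2(*i*), entry (7) equals $A_0(u,\varphi_0(y))$ unless $y$ is a front in the same atom as a front in $R\cup\{w\}$. If that front is in $R$, then $Q$ uses a higher group of the atom, so $y$ is not live. If it is $w$, then the call is exceptional and $y$ lies in the excluded class. So every entry needed by the algorithm equals $A_0(u,\varphi_0(y))$.

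To locate a nonzero entry, give each column $y$ a random label $\rho_y\in F^{\kappa}$ at the start of the batch, where $\kappa=\Theta(\log m)$. For a set $C$ of columns consider
$$\sum_{y\in C}A_0(u,\varphi_0(y))\,\rho_y .$$
This sum is zero if all the entries are zero, and is uniformly distributed otherwise. Store the coordinates of the vectors $\varphi_0(y)$, $y\in C$, in search trees with their labels and subtree sums. By (4) the sum is then computed in time $\tilde O(\beta)$.

For each position keep a binary trie of the columns, ordered by class name and then by index. Each trie node has these search trees for the columns below it. The tries are built in time $\tilde O(m)$ per batch. Removing or renaming a column takes time $\tilde O(1)$. A merge renames the smaller class, counting former members, so all merges take time $\tilde O(m)$.

The columns outside a class lie below $O(\log m)$ trie nodes. The operation *find* takes the first of these with a nonzero sum and descends to its first leaf with a nonzero sum. If that column is no longer allowed (Lemma 3.4), it is removed and the search is repeated. Each column is removed once, so all *find* operations together take time $\tilde O(m\beta)$.

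The only possible error is a zero sum for a set containing a nonzero entry. An execution without errors is deterministic and evaluates $\tilde O(m)$ sums. So for suitable $\kappa$ the probability of any error is at most $1/2$.

Even after an error, every returned column is correct, and ordinary calls test for good columns by evaluating the entries directly. So $Q$ stays valid and the count of operations in Lemma 4.2 still holds. An error can only make $Q$ fail to be blocking. We have proved the following.

**Lemma 5.3.** The Blocking Step, stopped after at most $\alpha$ augmentations, takes time
$$\tilde O(m\alpha/\beta+m\beta+\alpha\beta L^2).$$
It always returns a valid set. With probability at least $1/2$, it makes $\alpha$ augmentations or returns a blocking set. ∎

The entire algorithm repeats the following *round*. Execute the Search Step, and stop if it finds no augmenting path. Otherwise let $L$ be the length found. If $L>\sqrt r$, flip that path. If $L\le\sqrt r$, execute the Blocking Step with
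$$\alpha=\lceil r/L^2\rceil,\qquad\beta=\lceil\sqrt\alpha\,\rceil,$$
and flip $P(Z(Q))$.

**Theorem 5.1.** Let a graphic or cographic matroid of rank $r$ be given by a graph whose $m$ edges are partitioned into pairs. A maximum cardinality matching can be found by a randomized algorithm that is always correct and has expected time $\tilde O(\sqrt r\,m)$.

**Proof.** Only feasible sets are flipped, and the algorithm stops only when the deterministic Search Step shows that $M$ is maximum. Every flipped set has $c_L=0$, so $L$ never decreases, by Lemma 2.1(*ii*).

By Lemma 2.1(*i*) there are $O(\sqrt r)$ rounds with $L>\sqrt r$. Each takes time $\tilde O(m)$.

Consider the rounds with $2^i\le L<2^{i+1}$ and $L\le\sqrt r$. Here $\alpha L^2\le2r\le2m$, so each takes time $\tilde O(m\sqrt r/2^i)$ by Lemma 5.3. At the first of them, $M$ is within $2r/2^i$ pairs of maximum. A round with $\alpha$ augmentations gains at least $r/4^{i+1}$ pairs, so there are $O(2^i)$ such rounds. A round that returns a blocking set increases $L$, by Lemma 4.1, so there are at most $2^i$ of those.

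Whatever happened earlier, each round is of one of these two kinds with probability at least $1/2$. Hence the expected number of rounds for this $i$ is $O(2^i)$, and their expected time is $\tilde O(\sqrt r\,m)$. There are $O(\log r)$ values of $i$. ∎

## 6. Applications.

This section applies Theorem 5.1 to three problems that are known to reduce to matroid parity. In each case we give a reduction of linear size.

**Theorem 6.1.** The following can be found by randomized algorithms that are always correct.

(*i*) A spanning tree of a 3-uniform hypergraph with $n$ vertices and $m$ triples, if one exists, in expected time $\tilde O(n+\sqrt n\,m)$.

(*ii*) A minimum cardinality feedback vertex set of a graph of maximum degree three, in expected time $\tilde O(n^{3/2})$.

(*iii*) The maximum orientable genus of a connected graph, in expected time $\tilde O(m^{3/2})$.

**Proof.** (*i*) As in [L], replace each triple $\{a,b,c\}$ by the pair of edges $ab,ac$.

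(*ii*) We follow [UKG]. Delete vertices of degree at most one until none remain. Subdivide every edge, and form a pair from two half-edges at each original vertex. Consider the cographic matroid, whose rank $r$ is the cycle rank. Each pair spans the third half-edge at its vertex, if there is one, so the third half-edges may be deleted from the matroid.

A set of vertices meets every cycle exactly when its pairs span the matroid. Let $\nu$ be the size of a maximum matching. When pairs are added one at a time, those that raise the rank by two form a matching. So a feedback set has at least $r-\nu$ vertices. To attain this, delete the $\nu$ vertices of a maximum matching. Then delete one end of each of the $r-2\nu$ edges outside a spanning forest of what remains.

(*iii*) The maximum genus is the largest number of disjoint pairs of adjacent edges whose removal leaves the graph connected [X, FGM]. Subdivide every edge. We must choose a set of half-edges independent in the cographic matroid, maximizing $\sum_v\lfloor k_v/2\rfloor$, where $k_v$ is the number chosen at vertex $v$.

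For a vertex $v$ of degree $d$, build a graph $G_v$ from triangles $a_iu_ib_i$, $1\le i\le d$, and edges $b_ia_{i+1}$. Attach one more vertex to $b_d$ if needed to make the number of vertices $n_v$ even. After any of the $u_i$ are deleted, $G_v$ still has a Hamiltonian path.

Give each vertex of $G_v$ its own class of parallel elements; the matroid remains cographic. Represent each edge of $G_v$ by a pair with one element from the class of each end. Pair the $i$th half-edge at $v$ with an element from the class of $u_i$. If $k_v$ half-edges are chosen at $v$, the best total number of pairs for $v$ is
$$k_v+\lfloor(n_v-k_v)/2\rfloor=n_v/2+\lfloor k_v/2\rfloor .$$
So the maximum genus is the size of a maximum matching minus $\sum_vn_v/2$. The instance has $O(m)$ elements. ∎

We do not know whether the bound of Theorem 5.1 can be achieved deterministically, or extended to the weighted problem.
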